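\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Proof of Consensus and Flocking under Persistent Excitation or Integral Scrambling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancona, Bentaibi and Rossi studied cooperative systems with a positive Lipschitz influence function, whose links may fail subject to a Persistent Excitation or an Integral Scrambling condition. They proved consensus at an explicit rate for first-order systems, and flocking for second-order systems with fixed scaling and a decreasing, non-integrable influence function. We give a short, self-contained proof of both theorems. It rests on one observation: a nonnegative solution of a linear consensus system with bounded weights becomes nondecreasing when multiplied by a suitable exponential. The resulting rate is better than the original one, and under Persistent Excitation it does not depend on the number of agents. The same proof gives flocking for the normalized scaling, under the same assumptions as for the fixed one.
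\end{abstract}

Agents that average their states with those of their neighbours are a basic model for opinion formation \cite{HK} and for collective motion \cite{CS}. When the links between agents are unreliable, one wants to know how much communication is enough for the group to agree. We study this question for $N\geq2$ agents in $\R^d$, driven either by the first-order system
\begin{equation}\label{e-1st}
\dot x_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}(t)\,(x_j-x_i)
\end{equation}
or by the second-order system
\begin{equation}\label{e-2nd}
\dot x_i=v_i,\qquad
\dot v_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}(t)\,(v_j-v_i).
\end{equation}
Here $\phi_{ij}(t):=\phi(|x_i(t)-x_j(t)|)$ for an influence function $\phi$, and $M_{ij}(t)$ measures how well agent $i$ receives agent $j$ at time $t$. The factor $\lambda_i$ is either $1$ (\emph{fixed scaling}) or $N/\sum_{j}\phi_{ij}$ (\emph{normalized scaling}, due to Motsch and Tadmor \cite{MT}). The standing hypotheses are those of \cite{ABR}:
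\begin{description}
\item[(H1)] $\phi:[0,+\infty)\to\R$ is Lipschitz continuous;
\item[(H2)] each $M_{ij}:[0,+\infty)\to[0,1]$ is Lebesgue measurable;
\item[(H3)] $\phi(r)>0$ for every $r\geq0$.
\end{description}
Solutions are locally absolutely continuous on $[0,+\infty)$ and satisfy the equations almost everywhere. Their diameters are
\[
\D_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
\D_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
\]
\emph{Consensus} for \eqref{e-1st} means that the $x_i$ have a common limit. \emph{Flocking} for \eqref{e-2nd} means that the $v_i$ have a common limit and $\D_X$ is bounded.

Failures are limited by one of two conditions, with parameters $T,\mu>0$.

\begin{definition}[Persistent Excitation]
The weights satisfy PE if
\[
\int_t^{t+T}M_{ij}(s)\,ds\geq\mu\qquad\text{for all $i,j$ and all $t\geq0$.}
\]
\end{definition}

\begin{definition}[Integral Scrambling Coefficient]
The weights satisfy ISC if every pair $i,j$ admits an index $k$ with
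\[
\min\left\{\int_t^{t+T}M_{ik}(s)\,ds,\ \int_t^{t+T}M_{jk}(s)\,ds\right\}\geq\mu
\qquad\text{for all $t\geq0$.}
\]
\end{definition}

Integral conditions of this kind appear in the work of Moreau \cite{Moreau}. Compactness arguments prove consensus under them, but give no explicit rate \cite{BWS,BCGR}. Ancona, Bentaibi and Rossi \cite{ABR} obtained an explicit rate under PE and ISC, and deduced flocking from it. They first show that the diameter is nonincreasing, by Danskin's theorem. They then build left and right barriers, and prove by contradiction, separately for PE and ISC, that two agents cannot remain behind opposite barriers. Their sequel \cite{ABR2} treats graphs with a globally reachable node. It isolates a one-sided estimate \cite[Proposition 9]{ABR2} of the same type as Lemma \ref{l-key} below, and proves it with two barriers and three cases. Cicolani, Continelli and Pignotti \cite{CCP} also allow time delays. They assume PE on the arcs of a strongly connected digraph and propagate Gr\"onwall estimates along its paths; see \cite{CCP2} for rooted digraphs.

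Another line of work relies on Dobrushin's ergodicity coefficient \cite{Dob}, see e.g.\ \cite{SB,DHK,DHJK,Cotil}. The argument closest to ours is that of Dong, Ha, Jung and Kim \cite[Lemma 4.1]{DHJK}, for piecewise constant topologies. They shift the system matrix by a multiple of the identity, bound the transition matrix from below through its Peano--Baker series, check that it is stochastic, and then invoke Dobrushin's contraction inequality.

We now state the two theorems of \cite{ABR}, with the constants that our proof gives. Set $\sigma:=\mu$ under PE and $\sigma:=\mu/N$ under ISC. For $p>0$, let
\begin{equation}\label{e-c}
c(p):=\begin{cases}
\sigma e^{-pT}&\text{for fixed scaling,}\\
\sigma e^{-T}/p&\text{for normalized scaling.}
\end{cases}
\end{equation}

\begin{theorem}\label{t-consensus}
Assume (H1)--(H3) and either PE or ISC. Let $x$ solve \eqref{e-1st}, with either scaling, and let $\phi_{\min},\phi_{\max}$ be the minimum and maximum of $\phi$ on $[0,\D_X(0)]$. Then $\gamma:=c(\phi_{\max})\,\phi_{\min}$ belongs to $(0,1)$, and
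\begin{equation}\label{e-rate}
\D_X(nT)\leq(1-\gamma)^n\,\D_X(0)\qquad\text{for all integers } n\geq0.
\end{equation}
Moreover, all the $x_i(t)$ converge to the same point $x^*\in\R^d$.
\end{theorem}

This $\gamma$ is larger than the one in \cite{ABR} for both conditions and both scalings (Remark \ref{r-rate}). Under PE, its expression does not involve $N$.

\begin{theorem}\label{t-flocking}
Assume (H1)--(H3) and either PE or ISC, and let $\phi$ be nonincreasing. Let $(x,v)$ solve \eqref{e-2nd}, with either scaling. Suppose that
\begin{equation}\label{e-cond}
\D_V(0)<\frac{c(\phi(0))}{T}\int_{\D_X(0)+T\D_V(0)}^{+\infty}\phi(r)\,dr,
\end{equation}
which is true for all initial data when $\int_0^{+\infty}\phi(r)\,dr=+\infty$. Then flocking occurs. More precisely, $\D_X$ is bounded, all the $v_i(t)$ converge exponentially to the same $v^*\in\R^d$, and each $x_i(t)-tv^*$ has a limit.
\end{theorem}

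Theorem 2 of \cite{ABR} is the case of PE, fixed scaling and non-integrable $\phi$.\footnote{The statement in \cite{ABR} speaks of bounded trajectories. As in the definition of flocking given there, this refers to mutual distances, since a flock with $v^*\neq0$ leaves every bounded set.} For the normalized scaling, \cite[Corollary 12]{ABR} requires
$\int_0^{+\infty}e^{-\phi(0)T/\phi(r)}\phi(r)^2\,dr=+\infty$. That condition implies non-integrability, and it fails for $\phi(r)=(1+r)^{-b}$ whenever $b>0$. Theorem \ref{t-flocking} covers all initial data for $0<b\leq1$.

The tools of our proof are classical. The exponential factor is the standard shift for cooperative linear systems, used in \cite{DHJK}. Adding an upper and a lower estimate is the idea behind Dobrushin's inequality. The telescoping sum in the proof of flocking is a discrete form of the functional of Ha and Liu \cite{HL}, as in \cite{ABR}. In particular, our contraction estimate (Proposition \ref{p-contraction}) could also be reached by the matrix method above. The simplification comes from using the shift to make the \emph{solution itself} monotone. The influence of an agent is then bounded below by its initial state, whenever its links happen to be active, and one integration finishes the estimate. No barriers, transition matrices or series are needed. Monotonicity of the diameter needs no separate proof, and a single computation covers both conditions, both scalings and every dimension. The only result we quote is Gr\"onwall's lemma.

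Section \ref{s-models} writes both models as one linear system. Section \ref{s-line} contains the monotonicity argument, on the real line. Section \ref{s-proofs} deduces the two theorems, and Section \ref{s-conclusions} collects some final comments.

\section{Models in linear form}\label{s-models}

Fix a solution of \eqref{e-1st} or \eqref{e-2nd}, and set $a_{ik}(t):=\frac{\lambda_i}{N}M_{ik}(t)\phi_{ik}(t)$ along it. These functions are measurable and nonnegative. They are bounded on bounded intervals, because the solution is continuous. Then $z=x$ in the first-order case, and $z=v$ in the second-order case, solves
\begin{equation}\label{e-lin}
\dot z_i=\sum_{k=1}^N a_{ik}(t)\,(z_k-z_i),\qquad i=1,\dots,N.
\end{equation}
On a given time interval $I$, we use only two pieces of information about the coefficients. These are a constant $K$ bounding their sums, and their integrals:
\begin{equation}\label{e-KA}
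\sum_{k=1}^N a_{ik}(t)\leq K\quad\text{for all $i$ and all $t\in I$},\qquad\quad A_{ik}:=\int_I a_{ik}(t)\,dt.
\end{equation}
The next lemma expresses the hypotheses in these terms.

\begin{lemma}\label{l-bounds}
Assume PE or ISC. Let $I=[nT,(n+1)T]$, and suppose that $0<m\leq\phi_{ik}(t)\leq p$ on $I$ for all $i,k$. Then \eqref{e-KA} holds with $K=p$ for fixed scaling and $K=1$ for normalized scaling. Moreover, $0<c(p)m<1$ and
\[
e^{-KT}\sum_{k=1}^N\min\{A_{ik},A_{jk}\}\geq c(p)\,m\qquad\text{for all }i,j.
\]
\end{lemma}
\begin{proof}
For both scalings we have
\[
\frac{\lambda_i}{N}\sum_k\phi_{ik}\leq K,\qquad \lambda_i\geq\frac Kp,\qquad c(p)=\frac{\sigma Ke^{-KT}}{p}.
\]
The first relation gives \eqref{e-KA}, and the second gives $a_{ik}\geq\frac{Km}{Np}M_{ik}$. The lower bound now follows from
\begin{equation}\label{e-S}
\frac1N\sum_{k=1}^N\min\left\{\int_I M_{ik},\ \int_I M_{jk}\right\}\geq\sigma.
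\end{equation}
Indeed, every term of this sum is at least $\mu$ under PE, and one term is at least $\mu$ under ISC. Finally, $\sigma\leq\mu\leq T$ and $m\leq p$ give $c(p)m\leq KTe^{-KT}<1$.
\end{proof}

\section{Monotonicity on the real line}\label{s-line}

We come to the main step. In Lemma \ref{l-key} and Proposition \ref{p-contraction}, $I=[t_0,t_1]$ is any compact interval, and the $a_{ik}$ are any nonnegative measurable functions satisfying \eqref{e-KA}.

\begin{lemma}\label{l-key}
Let $y$ be a real-valued solution of \eqref{e-lin} on $I$, with $y_k(t_0)\geq0$ for all $k$. Then, for all $i$,
\[
y_i(t_1)\geq e^{-K(t_1-t_0)}\sum_{k=1}^N A_{ik}\,y_k(t_0).
\]
\end{lemma}
\begin{proof}
The functions $u_i(t):=e^{K(t-t_0)}y_i(t)$ satisfy
\begin{equation}\label{e-u}
\dot u_i=\Big(K-\sum_k a_{ik}\Big)u_i+\sum_k a_{ik}u_k,
\end{equation}
where the coefficients are nonnegative and add up to $K$. Hence the continuous function $h:=\max\{0,-u_1,\dots,-u_N\}$ satisfies $-\dot u_i\leq Kh$ for all $i$. Since $u_i(t_0)\geq0$, we get $h(t)\leq K\int_{t_0}^t h$, and $h\equiv0$ by Gr\"onwall's lemma.

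So all the $u_k$ are nonnegative, and by \eqref{e-u} they are nondecreasing. Using \eqref{e-u} once more, we find $\dot u_i(t)\geq\sum_k a_{ik}(t)\,y_k(t_0)$. Integrating over $I$ gives the claim.
\end{proof}

\section{Proof of the main results}\label{s-proofs}

We first apply Lemma \ref{l-key} to the distances from two parallel hyperplanes that enclose the agents. Both theorems follow by iterating the resulting estimate.

\subsection{Contraction of the diameter in $\R^d$}

\begin{proposition}\label{p-contraction}
Let $z$ be an $\R^d$-valued solution of \eqref{e-lin} on $I$, and let $D:=\max_{k,l}|z_k(t_0)-z_l(t_0)|$. Then, for all $i,j$,
\[
|z_i(t_1)-z_j(t_1)|\leq\Big(1-e^{-K(t_1-t_0)}\sum_{k=1}^N\min\{A_{ik},A_{jk}\}\Big)D.
\]
\end{proposition}
\begin{proof}
Choose a unit vector $w$ with $w\cdot(z_i(t_1)-z_j(t_1))=|z_i(t_1)-z_j(t_1)|$, and set
\[
y_k(t):=w\cdot z_k(t)-\min_l\, w\cdot z_l(t_0),\qquad
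g_k:=e^{-K(t_1-t_0)}\min\{A_{ik},A_{jk}\}.
\]
Both $(y_k)_k$ and $(D-y_k)_k$ solve \eqref{e-lin} and are nonnegative at $t_0$. By Lemma \ref{l-key},
\[
y_j(t_1)\geq\sum_k g_k\,y_k(t_0),\qquad
D-y_i(t_1)\geq\sum_k g_k\,\big(D-y_k(t_0)\big).
\]
The sum of these two inequalities is $D-|z_i(t_1)-z_j(t_1)|\geq D\sum_k g_k$.
\end{proof}

The coefficients of Section \ref{s-models} admit some bound $K$ on each compact interval, and the factor in front of $D$ is at most $1$. Therefore $\D_X$ is nonincreasing along \eqref{e-1st}, and $\D_V$ is nonincreasing along \eqref{e-2nd}.

\subsection{Proof of Theorem \ref{t-consensus}}

Since $\D_X$ is nonincreasing, we have $\phi_{\min}\leq\phi_{ik}(t)\leq\phi_{\max}$ at all times, and $\phi_{\min}>0$ by (H1) and (H3). Lemma \ref{l-bounds} and Proposition \ref{p-contraction} then give $\gamma\in(0,1)$ and
\[
\D_X((n+1)T)\leq(1-\gamma)\,\D_X(nT).
\]
This proves \eqref{e-rate}. By monotonicity, $\D_X(t)$ decays exponentially, and so does $|\dot x_i(t)|\leq K\D_X(t)$. Hence each $x_i$ has a limit, and the limits agree because $\D_X\to0$.\hfill$\square$

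\begin{remark}\label{r-rate}
Let $(K_{\min},K_{\max})$ be $(\phi_{\min},\phi_{\max})$ for fixed scaling, and $(\phi_{\min}/\phi_{\max},\,\phi_{\max}/\phi_{\min})$ for normalized scaling. The values of $\gamma$ given by \cite[Proposition 8]{ABR} under PE and ISC are, respectively,
\[
\frac{\mu K_{\min}\,e^{-K_{\max}T}}{N(1+K_{\max}T)+2\mu K_{\min}}
\qquad\text{and}\qquad
\frac{\mu K_{\min}\,e^{-2K_{\max}T}}{2N(1+K_{\max}T)+2\mu K_{\min}}.
\]
Both are smaller than $\frac{\mu}{N}K_{\min}e^{-K_{\max}T}$. Our value is $\sigma K_{\min}e^{-KT}$, with $\sigma\geq\mu/N$ and $K\leq K_{\max}$. So \eqref{e-rate} implies the estimate of \cite{ABR} with its original constants.
\end{remark}

\subsection{Proof of Theorem \ref{t-flocking}}

Write $c:=c(\phi(0))$ and
\[
V_n:=\D_V(nT),\qquad R_n:=\D_X(0)+T(V_0+\dots+V_n).
\]
Since $\D_V$ is nonincreasing, for $t\leq(n+1)T$ we have
\[
\D_X(t)\leq\D_X(0)+\int_0^t\D_V(s)\,ds\leq R_n,
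\]
and hence $\phi(R_n)\leq\phi_{ik}(t)\leq\phi(0)$. Lemma \ref{l-bounds} and Proposition \ref{p-contraction} give $0<c\,\phi(R_n)<1$ and
\begin{equation}\label{e-step}
V_{n+1}\leq\big(1-c\,\phi(R_n)\big)V_n.
\end{equation}
As $\phi$ is nonincreasing and $R_{n+1}-R_n=TV_{n+1}\leq TV_n$, it follows that
\[
\frac cT\int_{R_n}^{R_{n+1}}\phi(r)\,dr\leq c\,\phi(R_n)V_n\leq V_n-V_{n+1}.
\]
Summing these inequalities, we obtain
\begin{equation}\label{e-sum}
V_n+\frac cT\int_{R_0}^{R_n}\phi(r)\,dr\leq V_0\qquad\text{for all }n\geq0.
\end{equation}
By \eqref{e-cond}, this forces $R:=\sup_nR_n<+\infty$. Thus $\D_X\leq R$ at all times, and \eqref{e-step} yields $V_n\leq(1-c\,\phi(R))^nV_0$, with $\phi(R)>0$.

So $\D_V(t)$ and $|\dot v_i(t)|\leq K\D_V(t)$ decay exponentially, and the $v_i$ converge exponentially to a common limit $v^*$. Finally, $x_i(t)-tv^*=x_i(0)+\int_0^t(v_i(s)-v^*)\,ds$ has a limit.\hfill$\square$

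\begin{remark}
The quantitative flocking results \cite[Propositions 10 and 11]{ABR} follow as well. They have the integrand $f(\phi(r))$ in place of $c\,\phi(r)$, for an explicit function $f$. As in Remark \ref{r-rate}, one has $0<f(m)\leq cm$ for $0<m\leq\phi(0)$.\footnote{For ISC with normalized scaling, the parameter $\theta_2$ printed in \cite[Proposition 10]{ABR} lacks a factor $\phi(0)$ that is present in the constant it is derived from. We read $f$ with this factor restored.} Their condition on the initial data therefore implies \eqref{e-cond}. Their bound on $\D_V(nT)$ follows from \eqref{e-sum}, because $\D_X(nT)+T\D_V(nT)\leq R_n$.
\end{remark}

\section{Conclusions and further directions}\label{s-conclusions}

The consensus and flocking theorems of \cite{ABR} both reduce to the monotonicity of $e^{Kt}y_i(t)$ for nonnegative solutions of \eqref{e-lin}. Hypothesis (H1) was used only through the continuity of $\phi$. Conditions PE and ISC were used only through \eqref{e-S} on the intervals $[nT,(n+1)T]$, which is the averaged scrambling condition of \cite{BWS} restricted to those intervals. In particular, the common neighbour $k$ in ISC may change from one interval to the next.

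The factor $1/N$ cannot be removed under ISC. To see this, take $\phi\equiv1$, $M_{i1}\equiv\mu/T$ for all $i$, and all other weights equal to zero. Then $\D_X(T)=e^{-\mu/N}\D_X(0)$, so \eqref{e-rate} requires $\gamma\leq\mu/N$ when $\D_X(0)>0$. We have not tried to optimize the factor $e^{-KT}$, and it would be interesting to find the best dependence of the rate on $T$.

\begin{thebibliography}{99}

\bibitem{HK} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.

\bibitem{CS} F.~Cucker and S.~Smale, ``Emergent behavior in flocks,'' \emph{IEEE Trans. Automat. Control}, vol.~52, pp.~852--862, 2007.

\bibitem{MT} S.~Motsch and E.~Tadmor, ``A new model for self-organized dynamics and its flocking behavior,'' \emph{J. Stat. Phys.}, vol.~144, pp.~923--947, 2011.

\bibitem{ABR} F.~Ancona, M.~Bentaibi, and F.~Rossi, ``Consensus and flocking under communication failure,'' arXiv:2407.10306, 2024.

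\bibitem{Moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{BWS} B.~Bonnet-Weill and M.~Sigalotti, ``Exponential consensus formation in time-varying multiagent systems via compactification methods,'' arXiv:2406.03286, 2024.

\bibitem{BCGR} M.~Bentaibi, L.~Caravenna, J.-P.~A. Gauthier, and F.~Rossi, ``Consensus in multiagent systems under communication failure,'' arXiv:2410.10486, 2024.

\bibitem{ABR2} F.~Ancona, M.~Bentaibi, and F.~Rossi, ``Exponential convergence of multiagent systems with lack of connection,'' arXiv:2510.11334, 2025.

\bibitem{CCP} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures,'' \emph{J. Dynam. Differential Equations}, 2025; arXiv:2407.06647.

\bibitem{CCP2} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

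\bibitem{Dob} R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains.~I,'' \emph{Theory Probab. Appl.}, vol.~1, pp.~65--80, 1956.

\bibitem{SB} C.~Somarakis and J.~S. Baras, ``A simple proof of the continuous time linear consensus problem with applications in non-linear flocking networks,'' conference paper, available at \url{https://baras.isr.umd.edu}.

\bibitem{DHK} J.-G. Dong, S.-Y. Ha, and D.~Kim, ``Emergent behaviors of continuous and discrete thermomechanical Cucker--Smale models on general digraphs,'' arXiv:1812.02874, 2018.

\bibitem{DHJK} J.-G. Dong, S.-Y. Ha, J.~Jung, and D.~Kim, ``On the stochastic flocking of the Cucker--Smale flock with randomly switching topologies,'' arXiv:1911.07390, 2019.

\bibitem{Cotil} A.~Cotil, ``Flocking of the Cucker--Smale and Motsch--Tadmor models on general weighted digraphs via a probabilistic method,'' arXiv:2202.04899, 2022.

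\bibitem{HL} S.-Y. Ha and J.-G. Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit,'' \emph{Commun. Math. Sci.}, vol.~7, pp.~297--325, 2009.

\end{thebibliography}

\end{document}
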